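# On Spectral Gaps, Volume Growth and Containment for Adaptive Markov Chain Monte Carlo Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive Markov chain Monte Carlo (MCMC) algorithms for a bounded target density $\pi$ on $\mathbb R^d$, with no compactness or continuity assumption on the family of kernels. If the kernels have a uniform spectral gap, a smoothing component and local moves, then a negative power of $\pi$ is a multi-step drift function for all their products. Almost sure Diminishing Adaptation then implies Containment and ergodicity.

For non-local moves we find two sharp thresholds. First, suppose that $\pi$ is positive and continuous and that a local Metropolis kernel has a spectral gap. For Metropolis-Hastings proposals that are bounded and dominate a multiple of the local proposal, adaptation of size $o((\log n)^{-2})$ ensures ergodicity, while size $O((\log n)^{-2})$ does not. Second, suppose that the sublevel sets of $-\log\pi$ grow polynomially in volume, and mix arbitrary $\pi$-invariant kernels with a fixed reversible smoothing kernel that converges at rate $\exp(-cn^\alpha)$. Then every adaptation rule that ignores the latest $An^{1-\alpha}\log n$ states is ergodic when $A$ is large, and this can fail when $A$ is small.

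## 1 Introduction

Adaptive MCMC algorithms, such as the adaptive Metropolis algorithm of Haario et al. [13], choose each transition kernel using the output so far. Roberts and Rosenthal [21] proved that Diminishing Adaptation and Containment together make such an algorithm ergodic. The designer controls the first condition. The second is a stability property of the adaptive process, and has to be proved.

Bai, Roberts and Rosenthal [5] derived Containment from simultaneous drift conditions. They verified these for random-walk proposals, under assumptions on the tails and contours of the target. Other work also uses common drift functions [2, 4, 11, 24], or assumes uniform ergodicity or contraction [15, 17], or assumes that the states and parameters are bounded in probability [8]. A further approach is to adapt only inside a bounded region [6, 7, 9]. For compact families, this allows the drift function to vary with the kernel [7].

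A common drift function has to be found afresh for each family. There is little hope of finding one by a one-step calculation when the proposal depends on the state through a learned function. A spectral gap is easier to obtain, since a mixture inherits it from any one fixed component. However, a spectral gap controls the evolution of densities, whereas an adaptive algorithm chooses its kernel after seeing the exact state.

In this paper we show that the effect of seeing the state is limited by volume. Call $-\log\pi$ the *energy*. After a smoothing step, $\pi$-invariant kernels can raise the energy only by spreading the law over a larger set, and the gain is about the logarithm of its volume. In $T$ local steps this is of order $d\log T$, while a spectral gap removes energy of order $T$. The complexity of the family of kernels plays no part. For kernels with a smoothing component, this leads to three results.

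- For local moves and a uniform spectral gap, $\pi^{-s}$ is a common multi-step drift function (Theorem 1). Almost sure Diminishing Adaptation, at any rate, then gives Containment (Theorem 2).
- For non-local moves, a uniform spectral gap and polynomial bounds on volume and one-step growth, adaptation of size $o((\log n)^{-2})$ suffices (Theorem 3).
- For arbitrary invariant kernels mixed with a fixed reversible kernel of rate $\exp(-cn^\alpha)$, and the same volume bound, a delay of order $n^{1-\alpha}\log n$ replaces both conditions of [21] (Theorem 4).

Examples show that neither the gap nor locality can be dropped from the first result, and that the orders in the other two are optimal.

Several ingredients have precedents. The function $\pi^{-s}$ is the usual one-step drift function for random-walk Metropolis under contour conditions [16, 22]. Passing from $L^2$ to pointwise bounds through volume growth is an idea from Schrödinger semigroups and manifolds, due to Simon [26] and Sturm [27]. Multi-step drift has been used as a hypothesis for slowly varying parameters, as in [3]. An earlier transient algorithm with Diminishing Adaptation appears in [18].

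### 1.1 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a Borel set and let $\mu$ be Lebesgue measure. The target $\pi$ has a positive density on $\mathcal X$, also written $\pi$, with $\pi^*:=\sup\pi<\infty$. Put
$$U(x):=\log(\pi^*/\pi(x))\ge0 .$$
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$, and $\|\nu\|_{\rm TV}=\sup_B|\nu(B)|$.

Let $\{P_\gamma:\gamma\in\mathcal Y\}$ be a jointly measurable family of Markov kernels with $\pi P_\gamma=\pi$. An *adaptive algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal F_n)$ and started at a fixed $(x_0,\gamma_0)$, such that
$$\mathbb P(X_{n+1}\in B\mid\mathcal F_n)=P_{\Gamma_n}(X_n,B).$$
It is *ergodic* if $\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\to0$ from every starting point. Define the following quantities, which as usual are assumed measurable:
$$D_n:=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|_{\rm TV},\qquad M_\eta(x,\gamma):=\inf\{n\ge1:\|P^n_\gamma(x,\cdot)-\pi\|_{\rm TV}\le\eta\}.$$

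*Diminishing Adaptation* means that $D_n\to0$ in probability.

*Containment* means that $\{M_\eta(X_n,\Gamma_n)\}$ is bounded in probability for each $\eta>0$.

The algorithm has *delay* $(\ell_n)$, for a deterministic sequence $\ell_n$, if $\Gamma_n$ is $\mathcal F_{(n-\ell_n)^+}$-measurable for every $n$.

### 1.2 Organisation of the Paper

Section 2 treats local moves and Section 3 treats non-local moves. Each ends with an example showing that its conditions are needed. Section 4 turns the results into conditions on the proposal densities of a Metropolis-Hastings algorithm. The proofs are collected in Section 5.

## 2 Containment for Algorithms with Local Moves

### 2.1 The Target Density as a Drift Function

In the following conditions, the constants $\rho\in(0,1)$, $\epsilon\in(0,\frac12]$, $a>0$ and $K\ge1$ do not depend on $x$ or $\gamma$.

**A1** (spectral gap): $\|P_\gamma f\|_2\le\rho\|f\|_2$ whenever $\pi(f)=0$.

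**A2** (smoothing component): $P_\gamma=S_\gamma+N_\gamma$ for nonnegative kernels satisfying
$$S_\gamma(x,\mathcal X)\ge\epsilon,\qquad S_\gamma(x,B)\le Ke^{U(x)}\pi(B)\quad\text{for all }B .$$

**A3** (local moves): for some $\kappa>d$,
$$\int P_\gamma(x,dy)\Big[(1+|y-x|)^\kappa\,\frac{\pi(x)}{\pi(y)}\Big]^a\le K .$$

**Remark 1.** The accepted moves of a Metropolis-Hastings kernel with a bounded proposal density satisfy the second inequality of (A2). If one kernel $\tilde P$ satisfies (A1) and (A2), then for fixed $\theta>0$ so does the family of all mixtures $\theta\tilde P+(1-\theta)Q$ with $\pi Q=\pi$. Condition (A3) asks for no drift in any direction. It holds, for instance, if $U$ is Lipschitz and the jumps have a uniformly bounded exponential moment.

**Theorem 1.** *Assume (A1)–(A3). There are $s>0$, $\lambda<1$ and $C,b<\infty$ such that $V:=e^{sU}\propto\pi^{-s}$ satisfies*
$$P_1\cdots P_nV(x)\le C\lambda^nV(x)+b,\tag{1}$$
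$$\|P_1\cdots P_n(x,\cdot)-\pi\|_{\rm TV}\le C\lambda^nV(x),\tag{2}$$
*for every $x$, every $n\ge1$, and every choice of $P_1,\dots,P_n$ from the family.*

See the proof in Section 5.2.

**Remark 2.** For reversible kernels, (A1) is also necessary. Indeed, (1) gives $\pi(V)<\infty$, so (2) gives $\langle f,P_\gamma^{2n}f\rangle=O(\lambda^{2n})$ for bounded centred $f$. The spectral theorem then yields (A1) with $\rho=\lambda$.

### 2.2 Ergodicity of the Adaptive Algorithm

**Theorem 2.** *Assume (A1)–(A3), and either of the following:*

(i) *$\mathbb E[D_n\mid\mathcal F_n]\to0$ almost surely;*

(ii) *the algorithm has a delay $\ell_n\to\infty$.*

*Then Containment holds, the algorithm is ergodic, and $n^{-1}\sum_{k\le n}f(X_k)\to\pi(f)$ almost surely for every bounded measurable $f$.*

*Under (A1)–(A3) and Diminishing Adaptation alone, these averages converge to $\pi(f)$ in probability.*

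See the proof in Section 5.3.

**Remark 3.** Condition (i) holds if $D_n\to0$ almost surely. It also holds if the kernel is changed at time $n$ with conditional probability at most $p_n\to0$. No rate is required in (i) or (ii).

### 2.3 On Necessity of the Spectral Gap

For stretched exponential tails, Diminishing Adaptation suffices for suitable random-walk proposals [5, Theorem 6(iii)]. It no longer suffices when the proposal may depend on the state.

**Example 1.** *Let $\pi(x)\propto e^{-|x|^m}$ on $\mathbb R$, with $0<m<1$. Let $\psi(t):=\max(-\frac14,\min(t,\frac14))$. For $\gamma=(z,w)$, let $P_\gamma$ be the Metropolis kernel with the symmetric proposal density*
$$q_\gamma(x,y)=\frac12\Big[\frac12+\psi\Big(\frac{(x+y)/2-z}{8w}\Big)\Big]\,\mathbb I(|x-y|\le1),$$
*where the chain stays put with the remaining probability. Take $w_n=\lceil\log(n+3)\rceil$ and $\Gamma_n=(X_{(n-w_n)^+},w_n)$.*

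**Proposition 1.** *In Example 1, (A2) and (A3) hold, $D_n=O(1/\log n)$ surely, and the delay tends to infinity. Yet $\mathbb P(X_n\to\infty)>0$ for large $x_0$.*

See the proof in Section 5.6.

## 3 Ergodicity for Algorithms with Non-Local Moves

A long jump can reach a whole level set of $\pi$, so the relevant volume is now that of the sublevel sets of $U$.

**A4** (volume growth): for some $\omega>0$, $\mu\{U\le u\}\le K(1+u)^\omega$ for all $u\ge0$.

This holds whenever $\pi(|x|>r)\le Ce^{-cr^m}$ for some $c,m>0$, because
$$\mu\{U\le u\}\le\mu\{|x|\le r\}+e^u\,\pi(|x|>r)/\pi^* .\tag{3}$$

### 3.1 A Logarithmic Rate of Adaptation

We replace (A3) by a condition that does not restrict the length of the jumps.

**A5** (one-step growth): $P_\gamma e^{aU}\le K(1+U)^\omega e^{aU}$ for all $\gamma$.

**Theorem 3.** *Assume (A1), (A2), (A4) and (A5). If $(\log n)^2D_n\to0$ almost surely, then Containment holds and the algorithm is ergodic.*

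See the proof in Section 5.4.

### 3.2 Arbitrary Kernels and Delayed Adaptation

We now drop (A5) and Diminishing Adaptation, and allow subgeometric convergence. Let $0<\alpha\le1$.

**B**$_\alpha$: either $\alpha=1$ and (A1) holds, or $P_\gamma=\theta\tilde P+(1-\theta)Q_\gamma$. In the second case $\theta>0$ is fixed, the $Q_\gamma$ are any $\pi$-invariant kernels, and $\tilde P$ is a fixed $\pi$-reversible kernel such that, for some $c>0$ and $C<\infty$,
$$\int\pi(dx)\,\|\tilde P^n(x,\cdot)-\pi\|_{\rm TV}\le Ce^{-cn^\alpha}.\tag{4}$$

**Theorem 4.** *Assume (A2), (A4) and (B$_\alpha$). There is $A_*<\infty$ such that every adaptive algorithm whose delay satisfies $\ell_n\ge A_*n^{1-\alpha}\log n$ for large $n$ has the following properties.*

(i) *It is ergodic.*

(ii) *For bounded measurable $f$, almost surely $\sum_{k\le n}(f(X_k)-\pi(f))=O(\sqrt{n\log\log n})$.*

(iii) *Suppose also that, for some non-random $\gamma_*$, $\|P_{\Gamma_n}g-P_{\gamma_*}g\|_2\to0$ in probability for every bounded $g$. Then, for bounded $f$ with $\pi(f)=0$,*
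$$\frac1{\sqrt n}\sum_{k\le n}f(X_k)\Rightarrow N(0,\sigma^2),\qquad\sigma^2=\|f\|_2^2+2\sum_{k\ge1}\langle f,P_{\gamma_*}^kf\rangle .$$

See the proof in Section 5.5.

**Remark 4.** When $\tilde P$ satisfies (A2), the only requirement on the $Q_\gamma$ is invariance. They may be non-reversible or deterministic, and may change completely at every step. In the geometric case it is enough to withhold the last $A_*\log n$ states from the learning rule. The variance in (iii) is that of the non-adaptive chain with kernel $P_{\gamma_*}$.

### 3.3 Sharpness of the Thresholds

The next algorithm uses an old state to locate the chain within a small ball. It then spreads that ball over a shell of higher energy.

**Example 2.** *Let $\pi(x)\propto e^{-|x|^m}$ on $\mathbb R^d$, with $d\ge2$ and $0<m\le1$. Put $\alpha=m/(2-m)$, and let $\tilde P$ be the Metropolis kernel with increments uniform on the unit ball. For a small $c_0>0$ and a large integer $t_1$, set*
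$$w_k=\lceil c_0t_k^{1-\alpha}\log t_k\rceil,\qquad t_{k+1}=t_k+2w_k .$$
*At time $t_k$ put $r=|X_{t_k}|$, $u=r^m$, $h=(\log u)/10$ and $R=hr^{1-m}$, and define*
$$A=\{x:|x-X_{t_k}|\le R\},\qquad B=\{x:u+5h\le|x|^m\le u+5h+1\}.$$
*Let $Q_p$ move from $x$ to $y$ with density $p\,\pi(y)/\pi(B)$ when $(x,y)\in(A\times B)\cup(B\times A)$, and stay put otherwise. If $u\ge t_k^\alpha$, then at time $t_k+w_k+j$, for $0\le j<w_k$, use the kernel*
$$\tfrac12\tilde P+\tfrac12Q_{p_j},\qquad p_j=100\min(j,w_k-j)/w_k^2 .$$
*At all other times use $\frac12\tilde P+\frac12I$.*

**Proposition 2.** *The constants $c_0$, $t_1$ and the state $x_0$ in Example 2 can be chosen so that $\mathbb P(|X_n|\to\infty)\ge3/4$ and the following hold.*

(i) *Conditions (A2), (A4) and (B$_\alpha$) hold, and the delay is at least $\frac12c_0n^{1-\alpha}\log n$ for large $n$.*

(ii) *If $m=1$, then (A1) and (A5) also hold, and $D_n=O((\log n)^{-2})$ surely.*

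See the proof in Section 5.6.

**Remark 5.** Part (i) shows that the order of the delay in Theorem 4 is optimal for every $\alpha\in(0,1]$, including the logarithm. Part (ii) shows that $o$ cannot be replaced by $O$ in Theorem 3, and that (A3) cannot be removed from Theorem 2.

## 4 Ergodicity of Adaptive Metropolis-Hastings Algorithms

Let $\mathcal X=\mathbb R^d$, and let $P_\gamma$ be the Metropolis-Hastings kernel with proposal density $q_\gamma(x,y)$. We allow $\int q_\gamma(x,y)\,dy\le1$, as in Example 1. Fix $\zeta>0$, and let $\tilde P$ be the Metropolis kernel with increments uniform on the ball of radius $\zeta$.

**Assumption 1** (Target). *The density $\pi$ is positive, continuous and bounded, and $\langle f,(I-\tilde P)f\rangle\ge g\,\mathrm{Var}_\pi(f)$ for some $g>0$ and all $f\in L^2(\pi)$.*

**Assumption 2** (Proposals). *There are $\iota>0$ and $\bar q<\infty$ with $\iota\,\mathbb I(|x-y|\le\zeta)\le q_\gamma(x,y)\le\bar q$ for all $\gamma,x,y$.*

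**Remark 6.** The gap in Assumption 1 concerns a single non-adaptive chain. It holds whenever $\tilde P$ is geometrically ergodic [20, 23], for example under the tail and contour conditions of [16].

It also holds when $U$ is Lipschitz and $\mathrm{Var}_\pi(F)\le C\pi(|\nabla F|^2)$ for smooth $F$. To see this, let $F$ be a mollification of $f$ at scale $\zeta$. Then $|F-f|^2(x)+|\nabla F|^2(x)\le C\int_{|z|\le\zeta}(f(x+z)-f(x))^2dz$. Since $U$ is Lipschitz, the $\pi$-integral of the right side is at most $C'\langle f,(I-\tilde P)f\rangle$.

**Theorem 5.** *Under Assumptions 1 and 2, an adaptive Metropolis-Hastings algorithm is ergodic under any of the following conditions:*

(i) *$\sup_{\gamma,x}\int|y-x|^pq_\gamma(x,y)\,dy<\infty$ for some $p>0$, and condition (i) or (ii) of Theorem 2 holds;*

(ii) *$(\log n)^2D_n\to0$ almost surely;*

(iii) *the delay satisfies $\ell_n\ge A_*\log n$ for large $n$, where $A_*$ is a sufficiently large constant.*

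*In cases (i) and (ii), Containment holds as well.*

For a proof, see Section 5.7.

**Remark 7.** Example 2 with $m=1$ satisfies both assumptions, so the orders in (ii) and (iii) are sharp within this class.

Theorem 5 needs no symmetry or translation invariance of the proposals, and no smoothness or contour condition on $\pi$. It does not contain [5, Theorem 6], which requires only $D_n\to0$ in probability and allows unbounded random-walk densities.

## 5 Proofs of the Results

### 5.1 Basic Estimates

The letters $C$ and $c$ denote positive constants that may change from line to line. For kernels $P_i=S_i+N_i$ as in (A2), splitting at the first use of $S$ gives
$$P_1\cdots P_n=N_1\cdots N_n+\sum_{j=1}^nN_1\cdots N_{j-1}S_jP_{j+1}\cdots P_n .\tag{5}$$
The measure $S_j(y,\cdot)$ has mass at most one, and its $\pi$-density is bounded by $Ke^{U(y)}$. Hence
$$\|dS_j(y,\cdot)/d\pi\|_2\le(Ke^{U(y)})^{1/2}.\tag{6}$$

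For the adaptive process, write $P=P_{\Gamma_n}$. For bounded $f$, telescoping gives
$$\mathbb E[f(X_{n+t})\mid\mathcal F_n]-P^tf(X_n)=\sum_{i<t}\mathbb E\big[(P_{\Gamma_{n+i}}-P)P^{t-1-i}f(X_{n+i})\mid\mathcal F_n\big].\tag{7}$$
In particular,
$$\|\mathbb P(X_{n+t}\in\cdot\mid\mathcal F_n)-P^t(X_n,\cdot)\|_{\rm TV}\le t\sum_{i<t}\mathbb E[D_{n+i}\mid\mathcal F_n].\tag{8}$$

Under (A4), summing over unit shells of $U$ gives
$$\pi(U>y)\le C(1+y)^\omega e^{-y},\qquad y\ge0.\tag{9}$$

**Lemma 1.** *If $u_n\ge0$ and $u_{n+1}\le u_n+C\log(n+u_n)$ for all large $n$, then $u_n=O(n\log n)$.*

*Proof:* Put $z_n=n+u_n$, so that $z_{n+1}\le z_n+(C+1)\log z_n$. On $[e,\infty)$ the function $z/\log z$ is increasing, with derivative at most $1/\log z$. So $z_n/\log z_n$ grows by at most $C+1$ per step. □

### 5.2 Proof of Theorem 1

Choose $s>0$ with $2s\le\min(a,1)$ and $\lambda_1:=(1-\epsilon)^{1-s/a}K^{s/a}<1$. By (A3) and Hölder's inequality,
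$$P_\gamma V\le KV,\qquad P_\gamma V^2\le KV^2,\qquad N_\gamma V\le\lambda_1V.\tag{10}$$

*Step 1: total variation.* Let $f=\mathbb I_B-\pi(B)$. By (A1) and (6),
$$|S_jP_{j+1}\cdots P_nf(y)|\le\min\{1,(Ke^{U(y)})^{1/2}\rho^{n-j}\}\le K^s\rho^{2s(n-j)}V(y).$$
By (5) and (10), $|P_1\cdots P_nf|\le\lambda_1^nV+nK^s\max(\lambda_1,\rho^{2s})^{n-1}V$. This proves (2).

*Step 2: short jumps at high energy.* Choose $u_0$ so that $O:=\{U>u_0\}$ satisfies $\rho_1:=\rho+\pi(O)<1$. Put $P_i^O(x,dy)=\mathbb I_O(x)P_i(x,dy)\mathbb I_O(y)$. For $f$ supported in $O$, write $P_if=\pi(f)+P_i(f-\pi(f))$. This shows that $P_i^O$ has norm at most $\rho_1$ on all of $L^2(\pi)$.

For $R\ge1$, write $P_i^O=L_i+J_i$, where $L_i$ keeps the jumps of length at most $R$. Since $0\le L_i\le P_i^O$, the norm of $L_i$ is also at most $\rho_1$. Restricting $S_i$ and $N_i$ in the same way gives $L_i=S_i'+N_i'$.

For $1\le j\le t$, consider the sub-probability measure $\nu=S_j'L_{j+1}\cdots L_t(y,\cdot)$. It is supported in the ball $B$ of radius $tR$ about $y$. By (6), its $\pi$-density $h$ satisfies $\|h\|_2\le\rho_1^{t-j}(Ke^{U(y)})^{1/2}$. Since $e^U\pi=\pi^*$, the Cauchy–Schwarz inequality gives
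$$\nu(e^{U/2})\le\|h\|_2\,(\pi^*\mu(B))^{1/2}\le C(tR)^{d/2}\rho_1^{t-j}e^{U(y)/2}.$$
As $2s\le1$, Hölder's inequality yields $\nu(V)\le C(tR)^{ds}\rho_1^{2s(t-j)}V(y)$.

Now apply the decomposition (5) to $L_1\cdots L_t$, and use (10). For a fixed $\lambda_2\in(\max(\lambda_1,\rho_1^{2s}),1)$ we obtain
$$L_1\cdots L_tV\le C_1R^{ds}\lambda_2^tV\qquad(t\ge0),\tag{11}$$
where $C_1\ge1$ does not depend on $R$, on $t$ or on the kernels.

*Step 3: long jumps.* By (A3) and Jensen's inequality, $J_iV\le KR^{-\kappa s}V$. Expand the product of the $L_i+J_i$. A term with $j$ factors $J$ has $j+1$ runs of factors $L$, possibly empty, of total length $n-j$. By (11),
$$P_1^O\cdots P_n^OV\le\sum_{j=0}^n\binom nj(C_1R^{ds})^{j+1}\lambda_2^{n-j}(KR^{-\kappa s})^jV=C_1R^{ds}\big(\lambda_2+C_1KR^{-(\kappa-d)s}\big)^nV.$$
Since $\kappa>d$, we can fix $R$ so that the right side is $C_2\lambda_3^nV$ with $\lambda_3<1$.

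*Step 4: the last visit to $O^c$.* On $O^c$ we have $V\le e^{su_0}$ and $P_iV\le Ke^{su_0}$. Splitting paths at their last visit to $O^c$, if there is one, gives
$$P_1\cdots P_nV\le C_2\lambda_3^nV+e^{su_0}+Ke^{su_0}\sum_{j=0}^{n-1}C_2\lambda_3^{n-j-1}.$$
This proves (1). □

### 5.3 Proof of Theorem 2

Suppose that $0\le Z_n\le1$ and $Z_n\to0$ almost surely. Then $\mathbb E[Z_{n+i}\mid\mathcal F_n]\to0$ almost surely for each $i$, by martingale convergence applied to $\sup_{k\ge N}Z_k$. This justifies Remark 3. It also shows that, in case (i), the right side $e_n(t)$ of (8) tends to zero almost surely for each $t$.

In case (ii), $\Gamma_n,\dots,\Gamma_{n+t-1}$ are $\mathcal F_n$-measurable for large $n$. Put $e_n(t)=0$ for such $n$, and $e_n(t)=1$ otherwise.

In both cases, the law of $X_{n+t}$ given $\mathcal F_n$ is within $e_n(t)$ of $P_1\cdots P_t(X_n,\cdot)$, for some $\mathcal F_n$-measurable choice of kernels. By (2), for $0\le f\le1$,
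$$|\mathbb E[f(X_{n+t})\mid\mathcal F_n]-\pi(f)|\le\min\{1,C\lambda^tV(X_n)\}+e_n(t).\tag{12}$$
The positive part of the difference between the two laws has mass at most $e_n(t)$, and is dominated by the first law. By (1), (10) and Cauchy–Schwarz,
$$\mathbb E[V(X_{n+t})\mid\mathcal F_n]\le\big(C\lambda^t+(e_n(t)K^t)^{1/2}\big)V(X_n)+b.$$
We can therefore fix $T$ and $\eta>0$ such that
$$\mathbb E[V(X_{n+T})\mid\mathcal F_n]\le\tfrac14V(X_n)+b\quad\text{on }\{e_n(T)\le\eta\}.\tag{13}$$

*Containment and ergodicity.* Let $G_{N,n}=\{e_k(T)\le\eta\text{ for }N\le k\le n\}\in\mathcal F_n$, and let $v_n=\mathbb E[V(X_n);G_{N,n}]$. Each $v_n$ is finite by (10). By (13), $v_{n+T}\le v_n/4+b$ for $n\ge N$, so $(v_n)$ is bounded.

Since $\mathbb P(G_{N,\infty})\to1$ as $N\to\infty$, the sequence $V(X_n)$ is bounded in probability. Containment follows from (2). Ergodicity follows by taking expectations in (12), and letting first $n$ and then $t$ tend to infinity.

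*The strong law.* Put $W=V^{1/2}$. For $n\ge N$, the variables
$$\mathbb I_{G_{N,n}}\big(W(X_{n+T})-\mathbb E[W(X_{n+T})\mid\mathcal F_n]\big)$$
are bounded in $L^2$, and are martingale differences along each residue class modulo $T$. Their averages therefore tend to zero almost surely. On $G_{N,n}$, (13) gives $\mathbb E[W(X_{n+T})\mid\mathcal F_n]\le W(X_n)/2+\sqrt b$. Summing, and then letting $N\to\infty$, we get
$$\limsup_n\frac1n\sum_{k\le n}W(X_k)\le2\sqrt b\quad\text{a.s.}$$
In the same way, the averages of $f(X_{k+t})-\mathbb E[f(X_{k+t})\mid\mathcal F_k]$ tend to zero almost surely. Using (12) and $\min(1,z)\le\sqrt z$,
$$\limsup_n\Big|\frac1n\sum_{k\le n}f(X_k)-\pi(f)\Big|\le2(bC\lambda^t)^{1/2}.$$
Now let $t\to\infty$.

*The weak law.* Under Diminishing Adaptation, take $e_n(t)$ from (8), so that $\mathbb E\,e_n(t)\to0$. For $z\ge1$ put $\Phi=\log(V+z)$. By Jensen's inequality, (10) and (13),
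$$\mathbb E[\Phi(X_{n+T})\mid\mathcal F_n]-\Phi(X_n)\le-\tfrac38\,\mathbb I(V(X_n)>z)+\frac bz+(1+T\log K)\,\mathbb I(e_n(T)>\eta).$$
Since $\Phi\ge0$, summing expectations gives $\limsup_nn^{-1}\sum_{k\le n}\mathbb P(V(X_k)>z)\le3b/z$. With (12) and the same martingale argument,
$$\limsup_n\mathbb E\Big|\frac1n\sum_{k\le n}f(X_k)-\pi(f)\Big|\le3b/z+C\lambda^tz.$$
Let $t\to\infty$ and then $z\to\infty$. □

### 5.4 Proof of Theorem 3

By Egorov's theorem, there is a deterministic sequence $\delta_n=o((\log n)^{-2})$ such that $D_n\le\delta_n$ for all $n$, outside an event of arbitrarily small probability. Freezing the kernel just before the first violation changes the process only on that event. So we may assume that $D_n\le\delta_n$ surely.

By (A5), Markov's inequality and the Borel–Cantelli lemma, almost surely
$$a\big(U(X_{n+1})-U(X_n)\big)\le\omega\log(1+U(X_n))+2\log n$$
for large $n$. Lemma 1 gives
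$$U(X_n)=O(n\log n)\quad\text{a.s.}\tag{14}$$

Below, $n$ is large and all constants are independent of $n$.

*Step 1: a drift function depending on $n$.* Put $\omega'=2\omega+1$. Choose $\sigma>0$ so small that $C_0:=e^{(\omega'+1)\sigma/a}$ satisfies $\lambda_1:=C_0(1-\epsilon)<1$. Define
$$H=\min(U,n^2),\qquad s=\sigma/\log n,\qquad W=W_n=e^{sH}.$$
By (A5),
$$P_\gamma e^{aH}\le n^{\omega'}e^{aH}\quad\text{on all of }\mathcal X.\tag{15}$$
Suppose that a measure $\nu\le P_\gamma(x,\cdot)$ has mass at most $\eta$, where $\eta\ge1/n$. Hölder's inequality gives
$$\nu(W)\le\eta^{1-s/a}n^{\omega's/a}W(x)\le C_0\,\eta\,W(x).\tag{16}$$
In particular, $N_\gamma W\le\lambda_1W$.

*Step 2: a fixed kernel $P=S+N$.* By (A4) and (9), $\pi(e^H)\le n^{\omega'}$ and $b:=\pi(e^{U/2})<\infty$.

Let $U(y)\le n^2$. The $\pi$-density of $SP^k(y,\cdot)$ is $S(y,\mathcal X)+h$, where $\pi(h^+)\le1$ and $\|h\|_2\le\rho^k(Ke^{U(y)})^{1/2}$. Hence
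$$SP^kW(y)\le b+\pi(h^+e^{H/2})^{2s}\le b+\rho^{2sk}(Kn^{\omega'})^sW(y)\le b+C_3\rho^{2sk}W(y).$$
If $U(y)>n^2$, then $SP^kW(y)\le e^{sn^2}=W(y)$. By (5), there is $C_4$ such that
$$P^tW\le C_4W\quad\text{for all }t\ge0.\tag{17}$$

Let $T=T(n)=\lceil A\log n\rceil$. The same decomposition gives
$$P^TW(x)\le\Big(\lambda_1^T+C_3\sum_{j=1}^T\lambda_1^{j-1}\rho^{2s(T-j)}\Big)W(x)+\frac b\epsilon+e^{sn^2}\sum_{j<T}P^j(x,\{U>n^2\}).$$
As $n\to\infty$, the bracket tends to $C_3\rho^{2\sigma A}/(1-\lambda_1)$. If $U(x)\le n^2/2$, then by (15) the last term is at most $Tn^{\omega'T}e^{(s-a/2)n^2}$, which tends to zero. Fix $A$ large and put $b'=b/\epsilon+1$. Then
$$P^TW\le\tfrac14W+b'\quad\text{on }\{U\le n^2/2\}.\tag{18}$$

*Step 3: the adaptive process.* Let $\eta_n=\max(1/n,\sum_{i=n}^{n+T}\delta_i)$, so that $T\eta_n\to0$. Put $a_t=\mathbb E[W(X_{n+t})\mid\mathcal F_n]$. In (7), use (17), and apply (16) to the positive part of each difference of kernels. For $t\le T$ this gives
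$$a_t\le P_{\Gamma_n}^tW(X_n)+C_0C_4\eta_n\sum_{i<t}a_i .$$
Thus $\max_{t\le T}a_t\le2C_4W(X_n)$. With (18), for large $n$,
$$\mathbb E[W_n(X_{n+T})\mid\mathcal F_n]\le\tfrac12W_n(X_n)+b'\quad\text{on }\{U(X_n)\le n^2/2\}.$$

Let $n_{k+1}=n_k+T(n_k)$ and $G_k=\{U(X_{n_j})\le n_j^2/2\text{ for }j\le k\}$. Given $\eta>0$, by (14) we can take $n_0$ so large that $\mathbb P(G_k)\ge1-\eta$ for all $k$. On $\{U\le n_{k+1}^2/2\}$ we have $U\le n_k^2$, and so $W_{n_{k+1}}\le W_{n_k}$. It follows that
$$\limsup_k\mathbb E[W_{n_k}(X_{n_k});G_k]\le2b'.$$
Hence there is $z$ such that
$$\limsup_k\mathbb P(U(X_{n_k})>z\log n_k)\le2\eta.\tag{19}$$

*Step 4: convergence.* Fix $J$ with $(1-\epsilon)^J<\eta$, and put $z'=z+(\omega'J+1)/a$. Let $U(x)\le z\log n$. By (15), $P^j(x,\{U>z'\log n\})\le1/n$ for $j<J$. Split the first $J$ steps as in (5) and use (6). For $t\ge J$,
$$\|P^t(x,\cdot)-\pi\|_{\rm TV}\le(1-\epsilon)^J+J/n+J(Kn^{z'})^{1/2}\rho^{t-J}.\tag{20}$$
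For a suitable $A'$, this is at most $\eta$ when $n$ is large and $t\ge A'\log n$.

Given a large $n$, let $n_k$ be the last grid point with $n-n_k\ge A'\log n$. Then $n-n_k=O(\log n)$, so the error in (8) over this interval tends to zero. By (19) and (20),
$$\limsup_n\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\le3\eta .$$
This proves ergodicity, and hence $U(X_n)$ is bounded in probability. By (20), $M_\eta$ is bounded on $\{U\le u\}\times\mathcal Y$ for every $u$. So Containment holds, as in [5, Theorem 2]. □

### 5.5 Proof of Theorem 4

Put $\beta=1/\alpha-1$. The first lemma is a weak Poincaré argument of the kind used in [1].

**Lemma 2.** *Under (B$_\alpha$) there are $c_1>0$ and $u_1\ge1$ with the following property. Let $u\ge u_1$, $\pi(f)=0$ and $\|f\|_\infty\le e^u$. If each $R_i$ is a kernel of the family or its adjoint, then*
$$\|R_t\cdots R_1f\|_2\le\max\{e^{-u},\ e^{-c_1tu^{-\beta}}\|f\|_2\}.$$

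*Proof:* This is clear if $\alpha=1$ and (A1) holds. Otherwise, take $k=\lceil(7u/c)^{1/\alpha}\rceil$, with $c$ from (4). For large $u$, (4) gives $\|\tilde P^kf\|_2^2\le2Ce^{2u-ck^\alpha}\le e^{-4u}$.

Suppose that $\|f\|_2\ge e^{-u}$. The spectral theorem and Jensen's inequality give
$$(\|\tilde Pf\|_2/\|f\|_2)^k\le\|\tilde P^kf\|_2/\|f\|_2\le e^{-u}.$$
Therefore $\|R_1f\|_2\le(1-\theta+\theta e^{-u/k})\|f\|_2\le e^{-c_1u^{-\beta}}\|f\|_2$. Each $R_i$ preserves means and is a contraction on $L^2$ and $L^\infty$. So the estimate can be iterated until the norm falls below $e^{-u}$, after which it stays there. □

**Lemma 3.** *Assume (A2) and (B$_\alpha$). Let $(Y_j)$ be a Markov chain with any starting point and any non-random sequence of kernels from the family. Mark each step according to whether it uses $S$ or $N$. Let $\Lambda$ be the event that one of the first $w$ steps uses $S$, and let $E=\max_{0\le j<w}U(Y_j)$.*

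*Then $\mathbb P(\Lambda^c)\le(1-\epsilon)^w$. If $v\ge\max(u_1,u+\log(Kw))$, the measure $\mathbb P(Y_{2w}\in\cdot,\ \Lambda,\ E\le u)$ has $\pi$-density $p+h$, where $p\in[0,1]$ is a constant and*
$$\|h\|_2\le\max\{e^{-v},\ e^{v/2-c_1wv^{-\beta}}\}.$$

*Proof:* The first claim is immediate. By (A2) and invariance, for each $j\le w$,
$$\mathbb P\big(U(Y_{j-1})\le u,\ \text{step }j\text{ uses }S,\ Y_w\in B\big)\le Ke^u\pi(B).$$
So $\mathbb P(Y_w\in\cdot,\Lambda,E\le u)$ has a density $h_0\le e^v$, with mass $p\le1$. Thus $\|h_0-p\|_\infty\le e^v$ and $\|h_0-p\|_2\le e^{v/2}$. Apply Lemma 2 to the adjoints of the next $w$ kernels. □

We now prove the theorem. Let $A$ be a large constant, and put
$$w_n=\lceil An^{1-\alpha}\log n\rceil,\qquad A_*=6A.$$
Since $w_n=o(n)$, for large $n$ all the $\Gamma_j$ with $j\le n+w_n+1$ are $\mathcal F_{n-2w_n}$-measurable. Lemma 3 therefore applies conditionally on $\mathcal F_{n-2w}$, for any $w\le w_n$. We take $A$ so large that $(1-\epsilon)^{A\log n}\le n^{-2}$.

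*Step 1: a pathwise recursion.* Let $E_n=\max\{U(X_j):n-2w_n\le j<n-w_n\}$, and define the increasing function
$$F_n(v)=\max\big\{v/2,\ v+(\omega+8)\log(v+n)-2c_1w_nv^{-\beta}\big\}.$$
For large $n$ we have $\log(Kw_n)\le\log n$. For an integer $v\ge6\log n$, Lemma 3, Cauchy–Schwarz and (9) give
$$\mathbb P\big(\Lambda,\ E_n\le v-\log n,\ U(X_n)>F_n(v)\big)\le Ce^{-v/3}+C(v+n)^{-4}.$$
The sum over $v$, together with $\mathbb P(\Lambda^c)$, is $O(n^{-2})$. Apply the Borel–Cantelli lemma and take $v=\lceil E_n+6\log n\rceil$. Almost surely, for all large $n$,
$$U(X_n)\le F_n(E_n+7\log n).\tag{21}$$

*Step 2: the energy is eventually logarithmic.* We argue on a fixed path satisfying (21). Lemma 1, applied to $\max_{j\le n}U(X_j)$, shows that $E_n+7\log n+n\le n^2$ eventually. With $b_1=2\omega+23$, we then have
$$U(X_n)\le E_n+b_1\log n .$$
Let $n'$ attain the maximum defining $E_n$. Then $n^\alpha-(n')^\alpha\ge\alpha n^{\alpha-1}w_n\ge\alpha A\log n$. So the sequence $U(X_n)-b_1n^\alpha/(\alpha A)$ is no larger at $n$ than at $n'$, and is therefore bounded above.

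If $A>b_1/\alpha$, it follows that $v:=E_n+7\log n\le n^\alpha$ eventually. Since $\alpha\beta=1-\alpha$, we get $w_nv^{-\beta}\ge A\log n$. If also $2c_1A\ge b_1+1$, then (21) yields a finite $N$ such that
$$U(X_n)\le\max\{\tfrac12(E_n+7\log n),\ E_n-\log n\}\qquad(n\ge N).$$

Suppose that $n\ge N$ and $U(X_n)>8\log n$. The last inequality gives $n'\in[n-2w_n,n)$ with $U(X_{n'})\ge U(X_n)+1>8\log n'$. Repeat until the index falls below $N$. This takes at least $(n-N)/(2w_n)$ repetitions, so
$$\max_{j<N}U(X_j)\ge(n-N)/(2w_n).$$
That is impossible for large $n$. Hence, almost surely,
$$U(X_n)\le8\log n\quad\text{for all large }n.\tag{22}$$

*Step 3: ergodicity.* Let $r_n=\lceil A(\log n)^{1/\alpha}\rceil$, which is at most $w_n$ for large $n$. Put
$$G_n=\{U(X_j)\le8\log n\text{ for }n-2r_n\le j<n-r_n\}.$$
By (22), almost surely $G_n$ occurs for all large $n$.

Apply Lemma 3 with $w=r_n$ and $v=9\log n$. If $c_1A9^{-\beta}\ge7$, then $\|h\|_2\le n^{-2}$. Thus every bounded, $\mathcal F_{n-2r_n}$-measurable random function $\varphi$ with $\pi(\varphi)=0$ satisfies
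$$\big|\mathbb E[\varphi(X_n)\mathbb I_{G_n}\mid\mathcal F_{n-2r_n}]\big|\le2n^{-2}\sup|\varphi| .\tag{23}$$
In particular, $\|\mathbb P(X_n\in\cdot)-\pi\|_{\rm TV}\le2n^{-2}+\mathbb P(G_n^c)\to0$. This proves (i).

*Step 4: martingale approximation.* We use a truncated form of the approximation for inhomogeneous chains in [25]. Let $|f|\le1$ and $\pi(f)=0$, and put
$$f_{n,k}=P_{\Gamma_n}\cdots P_{\Gamma_{n+k-1}}f,\qquad g_n=\sum_{k=0}^{r_n}f_{n,k},\qquad\psi_n=\sum_{k=r_n+1}^{r_{n+1}+1}f_{n,k}.$$
Lemma 2 with $u=k^\alpha$ gives $\|f_{n,k}\|_2\le Ce^{-ck^\alpha}$. So $\|g_n\|_2\le C$ and $|g_n|\le r_n+1$. For large $A$ and $n$, we also have $|\psi_n|\le2$ and $\|\psi_n\|_2\le n^{-2}$.

For large $n$, the functions $g_n$, $g_{n+1}$, $\psi_n$ and the index $\Gamma_n$ are all $\mathcal F_{n-2r_n}$-measurable. Applying (23) to $|\psi_n|-\pi(|\psi_n|)$ shows that $\sum_n|\psi_n(X_n)|<\infty$ almost surely. Since $f=g_n-P_{\Gamma_n}g_{n+1}+\psi_n$, almost surely
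$$\sum_{k\le n}f(X_k)=\sum_{k\le n}\xi_{k+1}+O(r_n),\qquad\xi_{k+1}:=g_{k+1}(X_{k+1})-P_{\Gamma_k}g_{k+1}(X_k).$$
From a fixed index on, the $\xi_{k+1}$ are martingale differences of size $O(r_k)$. Their conditional variances are $\varphi_k(X_k)$, where
$$\varphi_k=P_{\Gamma_k}(g_{k+1}^2)-(P_{\Gamma_k}g_{k+1})^2 .$$

Put $\chi_k=(\varphi_k(X_k)-\pi(\varphi_k))\mathbb I_{G_k}$, so that $|\chi_k|\le Cr_k^2$. By (23), $\mathbb E(\sum_{k\le n}\chi_k)^2=O(nr_n^5)$. Chebyshev's inequality along the squares, and the bound on $|\chi_k|$ between them, give $\sum_{k\le n}\chi_k=o(n)$ almost surely. Therefore
$$\sum_{k\le n}\varphi_k(X_k)=\sum_{k\le n}\big(\|g_{k+1}\|_2^2-\|P_{\Gamma_k}g_{k+1}\|_2^2\big)+o(n)\le Cn+o(n)\quad\text{a.s.}\tag{24}$$

By Freedman's inequality [12], a martingale with increments bounded by $B$ reaches the level $x$, while its predictable variation is at most $v$, with probability at most $\exp(-x^2/(2v+2Bx))$. Apply this to both signs, up to time $2^j$, with $v=2C2^j$, $B=O(j^{1/\alpha})$ and $x=C'\sqrt{2^j\log j}$. For large $C'$ the bounds are summable in $j$. This proves (ii).

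Under the hypothesis of (iii), induction on $k$ gives $\|f_{n,k}-P_{\gamma_*}^kf\|_2\to0$ in probability. So $\|g_n-g\|_2\to0$ in probability, where $g=\sum_kP_{\gamma_*}^kf$. By (24), the predictable variation divided by $n$ converges in probability to $\|g\|_2^2-\|P_{\gamma_*}g\|_2^2=\sigma^2$. The increments up to time $n$ are uniformly $o(\sqrt n)$, so the Lindeberg condition holds. The martingale central limit theorem [14, Corollary 3.1] gives (iii). □

### 5.6 Proofs Related to Examples 1 and 2

In this section $U(x)=|x|^m$. We have $|U(x)-U(y)|\le1$ whenever $|x-y|\le1$, so local proposals are accepted with probability at least $1/e$. This gives (A2) in both examples, and (A3) in Example 1.

*Proof of Proposition 1:* Each coordinate of $\Gamma_n$ changes by at most one per step, so $D_n=O(1/w_n)$. The delay is $w_n$.

Since $|X_n-X_{(n-w_n)^+}|\le w_n$, only the linear part of $\psi$ is used at time $n$. The proposed increment therefore has conditional mean $1/(48w_n)$. When $X_n\ge2$, rejection changes this mean by at most $(X_n-1)^{m-1}$.

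Let $\tau$ be the first $n$ with $X_n<\sqrt n+x_0/2$. For large $x_0$, the conditional mean increment is at least $1/(100w_n)$ at every time $n<\tau$. On $\{\tau=n\}$, the martingale part of $X_n-x_0$ is then at most
$$\sqrt n-\frac{x_0}2-\frac n{100w_n}\le-\frac{x_0}4-\frac n{200w_n}.$$
By Azuma's inequality,
$$\mathbb P(\tau<\infty)\le\sum_{n\ge1}\exp\Big(-\frac{(x_0/4+n/(200w_n))^2}{8n}\Big),$$
which tends to zero as $x_0\to\infty$. □

*Proof of Proposition 2:* *The conditions.* Condition (A4) holds with $\omega=d/m$. To check (4), let $V=e^{U/2}$ and let $Z$ be uniform on the unit ball. Then
$$\tilde PV(x)/V(x)-1=\mathbb E\,F\big(U(x+Z)-U(x)\big),\qquad F(\delta):=\min(1,e^{-\delta})(e^{\delta/2}-1).$$
On $[-1,1]$, $F$ is Lipschitz and $F(\delta)+F(-\delta)\le-c\delta^2$. Also $U(x+Z)-U(x)=\nabla U(x)\cdot Z+O(|x|^{m-2})$. Hence, outside a ball,
$$\tilde PV\le V-cV/(\log V)^\beta,\qquad\beta=2(1-m)/m.$$
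The kernel is irreducible and aperiodic, balls are small sets, and $\pi(V)<\infty$. Under these conditions, this drift inequality gives (4) with exponent $1/(1+\beta)=\alpha$. See [10, Proposition 2.5 and Section 2.3] for $m<1$, and [19, Theorem 16.0.1] for $m=1$. So (B$_\alpha$) holds.

Call $[t_k,t_{k+1}]$ the $k$th block, and suppose that $u\ge t_k^\alpha$, that is, $t_k\le r^{2-m}$. We choose $c_0$ small and then $t_1$ large, so that $u$ and $w_k$ are large.

On $\{|x|\ge r/2\}$ we have $|\nabla U|\le2r^{m-1}$. So, along segments in this region, $U$ changes by at most $2h$ per distance $R$. Also $\mu(B)\ge cu^{d/m-1}$ and $\mu(A)=Ch^du^{d/m-d}$. Consequently
$$\frac{\pi(A)}{\pi(B)}\le Ch^de^{7h}u^{1-d}\le u^{-1/4},\qquad\sup_{y\in A\cup B}\frac{\pi(y)}{\pi(B)}\le Ce^{7h}u^{1-d/m}\le1 .$$
Thus $Q_{p_j}$ is a well-defined reversible Markov kernel.

The kernel is non-random in the first half of the block, and $\mathcal F_{t_k}$-measurable in the second half. So the delay in this block is at least $w_k$, which gives (i). Moreover, $D_n\le100/w_k^2$ in this block.

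The sets $A$ and $B$ are more than distance one apart. Each kernel is therefore a Metropolis-Hastings kernel satisfying Assumption 2 with $\zeta=1$. For $m=1$, Assumption 1 holds by Remark 6, so Section 5.7 gives (A1) and (A5). This proves (ii).

*One block.* Call the block *good* if all partial sums of the increments made by $\tilde P$ during it have norm at most $R/4$. As long as this holds, the chain is within $R/2$ of $A\cup B$, and each such increment has conditional mean at most $2r^{m-1}$ in norm.

Since $t_k\le r^{2-m}$, we have $w_k\le4c_0r^{2-2m}\log r$. For small $c_0$, the conditional means therefore add up to at most $R/8$. Azuma's maximal inequality, applied to each coordinate, gives
$$\mathbb P(\text{block }k\text{ is not good}\mid\mathcal F_{t_k})\le2d\exp\Big(-\frac{R^2}{1024\,d\,w_k}\Big)\le2d\,r^{-10}\le2d\,t_k^{-5},\tag{25}$$
where the second inequality again holds for small $c_0$.

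In a good block:

- $U\ge u-3h$ throughout;
- the chain remains in $A$ until its first jump to $B$;
- if it jumps to $B$ and never jumps back, then $U(X_{t_{k+1}})\ge u+4h$.

We have $20\le\sum_jp_j\le25$. So the conditional probability that the block is good but $U(X_{t_{k+1}})<u+4h$ is at most $e^{-10}+25u^{-1/4}\le1/10$.

*Escape.* Let $\Phi(u)=u/\log u$ and $Y_k=\Phi(U(X_{t_k}))-\Phi(t_k^\alpha)$. For large $u$,
$$\Phi(u+4h)-\Phi(u)\ge0.39,\qquad\Phi(u-3h)-\Phi(u)\ge-0.31 .$$
Also $\Phi(t_{k+1}^\alpha)-\Phi(t_k^\alpha)\le4c_0\le0.01$.

So, while $Y_k\ge0$, a good block gives $Y_{k+1}-Y_k\ge-1/3$. Outside an event of conditional probability at most $1/10$, a good block gives $Y_{k+1}-Y_k\ge1/3$. Since $\frac12+\frac2{10}<1$, the process
$$8^{-Y_k}\,\mathbb I(\text{blocks }1,\dots,k-1\text{ are good}),$$
stopped when $Y_k$ first becomes negative, is a supermartingale.

Take $|x_0|$ so large that $Y_1\ge1$ surely. By the maximal inequality and (25), with probability at least $1-\frac18-2d\sum_kt_k^{-5}\ge\frac34$, every block is good and every $Y_k$ is nonnegative. On that event $|X_n|\to\infty$. □

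### 5.7 Proof of Theorem 5

We show that Assumptions 1 and 2 imply (A1), (A2), (A4) and (A5), and that the moment condition in (i) implies (A3). The theorem then follows from Theorems 2, 3 and 4.

Let $v$ be the volume of a ball of radius $\zeta$, and put $m(x,y)=\min(\pi(x),\pi(y))$. Let $S_\gamma$ be the accepted part of $P_\gamma$, with Lebesgue density $s_\gamma$. Assumption 2 gives
$$\iota\,m(x,y)\,\mathbb I(|x-y|\le\zeta)\le\pi(x)s_\gamma(x,y)\le\bar q\,\pi(y).\tag{26}$$

*Condition (A2).* Let $\tilde a(x)$ be the acceptance probability of $\tilde P$ at $x$. For every set $B$,
$$g\,\pi(B)(1-\pi(B))\le\langle\mathbb I_B,(I-\tilde P)\mathbb I_B\rangle\le\int_B\tilde a\,d\pi.\tag{27}$$
Shrinking $B$ to a point, and using the continuity of $\tilde a$, gives $\tilde a\ge g$ everywhere. By (26), $S_\gamma(x,\mathcal X)\ge\iota vg$ and $S_\gamma(x,B)\le\bar q\,\pi(B)/\pi(x)$.

*Condition (A1).* By (26), $\langle f,(I-P_\gamma)f\rangle\ge\iota vg\,\mathrm{Var}_\pi(f)$. Since $P_\gamma$ is self-adjoint, it remains to bound its spectrum away from $-1$.

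Let $k(x-y)\in[0,1]$ be the proportion of overlap of the balls of radius $\zeta/2$ about $x$ and $y$. Both $k(x-y)$ and $m(x,y)$ are positive semidefinite kernels, and so is their product. Hence
$$\langle f,(I+P_\gamma)f\rangle\ge\frac\iota2\iint m(x,y)k(x-y)(f(x)+f(y))^2\,dx\,dy\ge\iota\iint f(x)^2m(x,y)k(x-y)\,dx\,dy .$$
We know that $\int_{|y-x|\le\zeta}m(x,y)\,dy\ge vg\,\pi(x)$. For some fixed $\zeta'<\zeta$, the shell $\zeta'<|y-x|\le\zeta$ contributes at most $vg\,\pi(x)/2$. On $|y-x|\le\zeta'$, $k$ is bounded below by a positive constant. Thus $\langle f,(I+P_\gamma)f\rangle\ge c\|f\|_2^2$, and (A1) holds.

*Conditions (A4) and (A5).* Take $B=\{|x|>r\}$ with $\pi(B)\le1/2$. By reversibility, the middle term of (27) is the stationary flow into $B$, which is at most $\pi(r-\zeta<|x|\le r)$. Hence
$$\pi(|x|>r-\zeta)\ge(1+g/2)\,\pi(|x|>r).$$
So the tails of $\pi$ decay exponentially, and (3) gives (A4) with $\omega=d$. By (26) and (9), for $t\ge0$,
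$$P_\gamma(x,\{U>U(x)+t\})\le C(1+U(x)+t)^de^{-t}.$$
This gives (A5) with $a=1/2$.

*Condition (A3).* Under the moment condition, (26) gives, for $t\ge0$ and $R\ge1$,
$$P_\gamma(x,\{U>U(x)+t\})\le CR^de^{-t}+CR^{-p}.$$
Take $R=e^{t/(2d)}$. Under $P_\gamma(x,dy)$, both $U(y)-U(x)$ and $\log(1+|y-x|)$ then have exponential upper tails, uniformly in $x$ and $\gamma$. By Cauchy–Schwarz, (A3) holds with $\kappa=d+1$ and a small $a>0$. □
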